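# Minimal Coverings of the Cube by $k$-Cylinders

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $1\le k\le m$. A *$k$-cylinder* is a set $C\subseteq\{0,1\}^m$ obtained by prescribing the values of $k$ coordinates; the set of these coordinates is denoted by $B(C)$. A covering is *minimal* if none of its members can be omitted. Let $M(m,k)$ be the largest size of a minimal covering of $\{0,1\}^m$ by $k$-cylinders. Equivalently, $M(m,k)$ is the largest number of clauses in a minimally unsatisfiable formula with $k$ literals per clause and at most $m$ variables.

Ehrenfeucht and Mycielski [3, Remarks 10 and 11] asked for estimates of this number. If a function is stored as a list of cylinders on which it is constant, $M(m,k)$ measures how long the list can be when no entry is redundant. They record that $M(m,2)\ge 2m$, and that the set of vectors with at least $k$ ones has a minimal covering by $\binom mk$ cylinders.

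Meshulam [8] proved an upper bound which gives $M(m,k)\le 2\binom mk$ for $k\le m/2$. Lee [7], answering a question of Rosenfeld, proved that $M(m,k)\ge c_km^k$ for each fixed $k\ge3$, with some $c_k>0$. We know of no sharper earlier estimates for the whole cube.

We shall show that minimal coverings of the whole cube can be almost as large as the second example of [3]. There are absolute constants $c_1,c_2>0$ such that
$$M(m,k)\ \ge\ \max\Big\{c_1,\ 1-c_2\sqrt{k/m}\Big\}\binom mk\qquad(3\le k\le m/2).$$
We shall also improve Meshulam's bound for coverings of the whole cube. It will follow that, for fixed $\epsilon>0$ and $3\le k\le(\frac12-\epsilon)m$,
$$M(m,k)\sim\binom mk\quad\text{iff}\quad k=o(m),$$
and that for each fixed $k\ge3$
$$M(m,k)=\binom mk-\Theta_k\big(m^{\,k-1+1/(k-1)}\big).$$

Section 2 contains three lemmas. The constructions are in Sections 3 and 4, and the upper estimate is in Section 5.

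We identify subsets of $[m]=\{1,\dots,m\}$ with their characteristic vectors, and write $\oplus$ for addition mod 2. Constants implied by $O(\cdot)$ are absolute. We use Hoeffding's inequality [6]: a sum of $N$ independent variables, each confined to an interval of length 1, deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2t^2/N}$. The same bound holds for the size of the intersection of a fixed $N$-set with a uniformly random $k$-set.

## 2. General Lemmas

**Lemma 1.** *Let $P\subseteq\{0,1\}^m$. Suppose that the cube is covered by cylinders, each fixing at most $k$ coordinates and containing at most one point of $P$. Then $M(m,k)\ge|P|$.*

*Proof.* Split these cylinders into $k$-cylinders and take a minimal subcovering. It needs $|P|$ members to cover $P$. Q.E.D.

Let $\mathbf C$ be a minimal covering by $k$-cylinders. For each $C\in\mathbf C$ fix a point $x_C\in C$ which belongs to no other member. Choose uniformly and independently a point $y\in\{0,1\}^m$ and an ordering of $[m]$. Let $\tau_C$ be the position of the last element of $B(C)$. Let $E_C$ be the event that $y$ agrees with $x_C$ on the first $\tau_C$ coordinates of the ordering.

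**Lemma 2.** *The events $E_C$ are disjoint, and*
$$\Pr(E_C)=\binom mk^{-1}2^{-m}\sum_{j\ge k}\binom mj .$$

*Proof.* If $E_C$ and $E_{C'}$ hold and $\tau_C\le\tau_{C'}$, then $x_{C'}\in C$, so $C=C'$. Moreover
$$\binom mk\Pr(E_C)=\sum_{t=k}^m\binom{t-1}{k-1}2^{-t},$$
which is the probability of at least $k$ heads in $m$ tosses of a fair coin. Q.E.D.

*Remark 1.* Lemma 2 gives exactly Meshulam's bound. The proof is a form of Ellis's proof [4], combined with the argument on orderings which is attributed to Katona in [3, Note 6].

**Lemma 3.** *Let $(A_j,D_j)$ be pairs of subsets of a finite set $Z$, with $A_i\cap D_j=\varnothing$ iff $i=j$. Let $X$ contain each element of $Z$ independently with probability $q$. Let $\rho$ be the probability that no $j$ satisfies $A_j\subseteq X$ and $D_j\cap X=\varnothing$.*

(i) *If no $A_j$ is empty, then $\rho\ge\min\{\frac12,1-q\}$.*

(ii) *If no pair equals $(\varnothing,\varnothing)$, then $\rho\ge\min\{q,1-q\}$.*

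*Proof.* Bollobás's theorem [1] states that $\sum_j\binom{|A_j|+|D_j|}{|A_j|}^{-1}\le1$. Hence $1-\rho$ is at most the largest of the numbers
$$\binom{a+d}{a}q^a(1-q)^d,\qquad (a,d)=(|A_j|,|D_j|).$$
Such a number is at most $q$ if $a\ge1$, $d=0$, and at most $1-q$ if $a=0$, $d\ge1$.

Let $a,d\ge1$, and denote the terms of this binomial distribution by $P_i$. Then
$$P_{a-1}P_{a+1}=\frac{ad}{(a+1)(d+1)}P_a^2\ge\frac14P_a^2.$$
Thus $P_{a-1}+P_{a+1}\ge P_a$, and so $P_a\le\frac12$. Q.E.D.

## 3. Coverings for Small $k$

**Theorem 4.** *If $3\le k\le m/2$, then*
$$M(m,k)\ge\big(1-4k^3m^{1/(k-1)-1}\big)\binom mk .$$

*Proof.* Put $h=\lceil m^{1/(k-1)}\rceil\le2m^{1/(k-1)}$ and $n=m-2k^2h$. We may assume $n\ge k$, since otherwise the bound is negative.

Call $n$ of the variables *main*, and give them distinct addresses in $[h]^{k-1}$. Write $x_\alpha$ for the main variable with address $\alpha$, and put $x_\alpha=0$ if there is none. Among the other variables choose
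$$y_{ida}\ \ (a\le h),\qquad t_{ida}\ \ (a<h),\qquad z_{id}\ \ (i<k),$$
where $i\in[k]$, $d\in[k-1]$ and $a\ge1$. There are at most $2k^2h$ of these. Put $t_{id0}=1$ and $t_{idh}=0$, and consider the following clauses.

(a) $\neg t_{i,d,a-1}\vee y_{ida}\vee t_{ida}$, for all $i,d,a$.

(b) $\neg y_{i1a_1}\vee\dots\vee\neg y_{i,k-1,a_{k-1}}\vee x_{(a_1,\dots,a_{k-1})}$, for all $i$ and all $(a_1,\dots,a_{k-1})\in[h]^{k-1}$.

(c) $z_{i1}\vee\dots\vee z_{i,k-1}$, for $i<k$.

(d) $\neg z_{id}\vee\neg y_{id'a}\vee\neg y_{i+1,d',a'}$, for $i<k$, whenever $d'<d$ and $a\ne a'$, or $d'=d$ and $a\ge a'$.

Since $k\ge3$, each clause has at most $k$ literals.

Suppose that all the clauses hold. By (a), for each $i,d$ we can select an $a$ with $y_{ida}=1$. This gives $k$ addresses. By (c) and (d) they increase strictly in the lexicographic order. By (b), at least $k$ main variables equal 1.

Conversely, let $S$ be a set of $k$ main variables. Set exactly these main variables equal to 1, and list their addresses in increasing order. Let $y_{ida}$ say that the $d$th digit of the $i$th address is $a$, and let $t_{ida}$ say that it exceeds $a$. Let $z_{id}$ say that addresses $i$ and $i+1$ first differ in digit $d$. Set the unused variables equal to 0. This point satisfies all the clauses. Let $P$ consist of these $\binom nk$ points.

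The cube is covered by the cylinders on which a clause fails, together with those which fix $k$ main variables to be 1. The former miss $P$, and each of the latter contains one point of $P$. By Lemma 1,
$$M(m,k)\ge\binom nk\ge\Big(1-\frac{k(m-n)}m\Big)\binom mk .$$
The theorem follows. Q.E.D.

*Remark 2.* The clauses (a) are the usual splitting of a long clause. Addresses with $k-1$ digits were used by Nordström and Razborov [9] for a different problem on minimal unsatisfiability.

The assumption $k\ge3$ is necessary. An unsatisfiable formula with two literals per clause contains chains of implications from some variable to its negation and back, so $M(m,2)\le4m$.

## 4. Coverings for Large $k$

**Theorem 5.** *There are absolute constants $c_1,c_2>0$ such that, for $3\le k\le m/2$,*
$$M(m,k)\ge\max\Big\{c_1,\ 1-c_2\sqrt{k/m}\Big\}\binom mk .$$

We shall deduce this from Theorem 4 and Propositions 7 and 8.

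The idea is as follows. A cylinder can count the ones in a block of about $k$ coordinates. So we would like to record the counts of about $m/k$ blocks in auxiliary coordinates. However, each coordinate set aside costs a fraction $k/m$ of the $k$-sets. We therefore let the $k$-sets meet the auxiliary coordinates, where they change the record mod 2. The record must remain legible after these changes, and most of its bits must be insensitive to small changes of the counts. We first construct such a record.

Let $g,n$ be positive integers. For $w\in\mathbb Z^g$ write $|w|=\sum|w_j|$, and let $W$ be the set of nonnegative $w\in\mathbb Z^g$ with $|w|\le n$. For each integer $l\ge0$ with $4^l\le2n$ put
$$H_l=\min\{2^{l/2}g^{3/4},\ 2^{3l/2}g^{1/4}\}.$$
Let $A$ be a disjoint union of sets $A^l$ with $|A^l|=\lceil50000H_l\rceil$, and put $L_r=2^l$ for $r\in A^l$. Summing geometric series we get
$$|A|=O(n^{3/4}g^{1/4}),\qquad \sum_{r\in A}\frac1{L_r}=O\big(\min\{g^{1/2},(ng)^{1/4}\}\big),\tag{1}$$
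$$\sum_{r:\,L_r\ge2^h}\frac1{L_r}=O(2^{-h/2}g^{3/4}).\tag{2}$$

For all $r\in A$ choose $u_r\in[-1,1]^g$ and $\theta_r\in[0,2]$ uniformly and independently. Define $f\colon W\to\{0,1\}^A$ by
$$f_r(w)=\big\lfloor\langle u_r,w\rangle/L_r+\theta_r\big\rfloor\bmod2 .$$
We call $r$ *$j$-fragile at $w$* if $\langle u_r,w\rangle/L_r+\theta_r$ is within $j/L_r$ of an integer. For fixed $w$ and $j$ these events are independent, with probabilities at most $2j/L_r$. If $|w-w'|\le j$ and $f_r(w)\ne f_r(w')$, then $r$ is $j$-fragile at $w$.

For distinct $w,w'\in W$ take $l$ with $4^l\le|w-w'|<4^{l+1}$, and put
$$\Delta(w,w')=\{r\in A^l: f_r(w)\ne f_r(w')\}.$$
A pair $(w,J)$ is *admissible* if $w\in W$, $J\subseteq A$, and

(A) $|J\cap\Delta(w,w')|<\frac12|\Delta(w,w')|$ for every $w'\in W\setminus\{w\}$;

(B) for every $j\ge1$, fewer than $j$ elements of $J$ are $j$-fragile at $w$.

**Lemma 6.** (i) *An admissible pair $(w,J)$ is determined by $f(w)\oplus J$.*

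(ii) *Fix $w\in W$ and $J\subseteq A$ with $|J\cap A^l|\le0.45|A^l|$ for all $l$. Then* (A) *fails with probability at most $\sum_le^{-8H_l}$.*

*Proof.* (i) If $f(w)\oplus J=f(w')\oplus J'$ and $w\ne w'$, then $\Delta(w,w')\subseteq J\cup J'$. So (A) fails for one of the two pairs. If $w=w'$, then also $J=J'$.

(ii) Fix $w'$ with $4^l\le|w-w'|<4^{l+1}$, and put $v=(w-w')/2^l$. Since $w-w'$ is integral, $\sum v_j^2\ge1$. Let $r\in A^l$. Given $u_r$, the probability that $f_r(w)\ne f_r(w')$ is the distance from $\langle u_r,v\rangle$ to $2\mathbb Z$. This distance is at least $(1-\cos\pi\langle u_r,v\rangle)/\pi$. Now
$$\mathbb E\cos\pi\langle u_r,v\rangle=\prod_j\frac{\sin\pi v_j}{\pi v_j}\le\frac1e .$$
Indeed, if some $|v_j|\ge1$, the product is at most $1/\pi$ in absolute value. Otherwise its $j$th factor lies between 0 and $1-v_j^2\le e^{-v_j^2}$.

Thus the elements of $A^l$ enter $\Delta=\Delta(w,w')$ independently, with a common probability exceeding $1/5$. Hence $|\Delta\setminus J|-|\Delta\cap J|$ has mean at least $|A^l|/50$. By Hoeffding's inequality it is nonpositive with probability at most $e^{-|A^l|/1250}\le e^{-40H_l}$.

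It remains to count the vectors $w'$ belonging to a given $l$. Put $t=4^{l+1}$. Considering the positive and negative parts of $w'-w$, we see that there are at most $\binom{t+g}g^2$ of them. Since $\ln(1+x)\le x^\alpha/\alpha$ for $0<\alpha\le1$,
$$\ln\binom{t+g}g\le g\ln\Big(1+\frac tg\Big)+t\ln\Big(1+\frac gt\Big)\le\frac{16}3\,t^\alpha g^{1-\alpha}\qquad\Big(\alpha=\frac14,\frac34\Big).$$
So their number is at most $e^{32H_l}$, and (ii) follows. Q.E.D.

**Proposition 7.** *The estimate of Theorem 5 holds for all sufficiently large $m$ and $m^{1/5}\le k\le2m/5$.*

*Proof.* Put $p=k/m$, $b=m/k$ and
$$G=\lceil K(b/k)^{1/4}\rceil,\qquad g=\lceil4b/G\rceil,\qquad n=\lceil12k/G\rceil,$$
where $K$ is a constant. If $G\ge2$, then $k\le K^2\sqrt m$ and $G\le2Km^{3/20}$. So for large $m$ we always have $G\le\min\{b,k\}$, whence $g\le5b/G$ and $n\le13k/G$. By (1), $|A|=O(k/K)$, with a constant independent of $K$. We fix $K$ so that $|A|\le k/4$.

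Partition $[m]$ into sets $D,A_1,\dots,A_G,V_1,\dots,V_G$ as follows. Each $A_i$ is a copy of $A$, and
$$|D|=(G-1)\lceil\log_2(k+1)\rceil\le k/4 .$$
These sets occupy at most $m/2$ coordinates. The remaining coordinates are divided as equally as possible among the $V_i$. Each $V_i$ is divided into $g$ *blocks* of size at most $\lceil k/4\rceil$.

Let $S$ be a $k$-subset of $[m]\setminus D$. Let $w_i(S)\in\mathbb Z^g$ list the sizes of its intersections with the blocks of $V_i$. We call $S$ *good* if all the pairs $(w_i(S),S\cap A_i)$ are admissible. For good $S$ define $x_S\in\{0,1\}^m$ as follows:

- on $V_i$ it equals $S\cap V_i$;
- on $A_i$ it equals $f(w_i(S))\oplus(S\cap A_i)$;
- on $D$ it lists in binary the numbers $|S\cap(V_i\cup A_i)|$ for $i<G$.

Let $P$ be the set of these points. Let $C_S$ be the $k$-cylinder of points agreeing with $x_S$ on $S$. We prove two assertions, valid for every choice of $f$.

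(3) *If $S,S'$ are good and $x_{S'}\in C_S$, then $S=S'$.*

We have $S\cap V_i\subseteq S'$ for all $i$. Put $j_i=|(S\setminus S')\cap A_i|$. Then
$$\sum_ij_i=|S\setminus S'|=|S'\setminus S|\ge\sum_i|w_i(S')-w_i(S)| .$$
If $S\ne S'$, some $i$ therefore has $j_i\ge1$ and $j_i\ge|w_i(S')-w_i(S)|$. At every $r\in(S\setminus S')\cap A_i$ the points $x_S$ and $x_{S'}$ agree, so $f_r(w_i(S))\ne f_r(w_i(S'))$. These $j_i$ elements are thus $j_i$-fragile at $w_i(S)$, contrary to (B). This proves (3).

(4) *Every $y\notin P$ lies in a cylinder which fixes at most $k$ coordinates and misses $P$.*

Read numbers $s_1,\dots,s_{G-1}$ from the restriction of $y$ to $D$, and put $s_G=k-\sum_{i<G}s_i$. By Lemma 6(i), the restriction of $y$ to $A_i$ equals $f(w_i)\oplus J_i$ for at most one admissible pair $(w_i,J_i)$.

If for some $i$ there is no such pair, or $|w_i|+|J_i|\ne s_i$, fix $y$ on $D\cup A_i$. Otherwise, if the number of ones of $y$ in some block of some $V_i$ differs from the corresponding entry of $w_i$, fix $y$ on $A_i$ and on that block. In both cases the cylinder is as required. If neither case occurs, the ones of $y$ in $\bigcup V_i$, together with $\bigcup J_i$, form a good set $S$ with $y=x_S$. This proves (4).

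By (3), (4) and Lemma 1, $M(m,k)$ is at least the number of good sets. We now estimate the expectation of this number.

Let $R$ consist of $D$ and of all $r\in\bigcup A_i$ with $L_r<2^h$. The integer $h\ge0$ will be chosen below, in such a way that $|R|\le m/100$. Let $U$ denote the sum in (2). Choose $S$ uniformly among the $k$-subsets of $[m]\setminus R$, independently of $f$. Put $p'=k/(m-|R|)$, so that $p'\le1.02p\le0.41$. A given $j$-set lies in $S$ with probability at most $(p')^j$. Fix $i$.

First, $p'|V_i|\le2k/G$, so
$$\Pr\big(w_i(S)\notin W\big)\le(ep'|V_i|/n)^n\le2^{-n}.$$

Next, by Hoeffding's inequality, $S$ contains more than a fraction $0.45$ of the copy of $A^l$ in $A_i$ with probability at most $e^{-160H_l}$. Also $H_l\ge2^{l/2}g^{1/4}\ge(1+l/3)g^{1/4}$. By Lemma 6(ii), the probability that $w_i(S)\in W$ and (A) fails is at most
$$2\sum_le^{-8H_l}\le3e^{-8g^{1/4}} .$$

Finally, the probability that $w_i(S)\in W$ and (B) fails is at most
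$$\sum_{j\ge1}\ \sum_{\substack{J\subseteq A_i\setminus R\\|J|=j}}(p')^j\prod_{r\in J}\frac{2j}{L_r}\ \le\ \sum_{j\ge1}\frac{(2jp'U)^j}{j!}\ \le\ \sum_{j\ge1}(2ep'U)^j .$$
So this probability is at most $4ep'U\le12pU$, the bound being trivial when $2ep'U>\frac12$.

Consequently
$$M(m,k)\ge\Big(1-G\big(2^{-n}+3e^{-8g^{1/4}}+12pU\big)\Big)\binom{m-|R|}k .\tag{5}$$

Take first $h=0$. Then $R=D$, and $\binom{m-|D|}k\ge(1-p|D|)\binom mk$.

If $G=1$, then $D=\varnothing$, $g\ge4/p$, $n\ge m^{1/5}$, and $U=O(\sqrt b)$ by (1). So the relative loss in (5) is $O(\sqrt p)$.

If $G\ge2$, then $k=O(b)$ and $G=O((b/k)^{1/4})$. Both $n$ and $g$ exceed $m^{1/21}$, so the two exponential terms contribute $o(1/m)$. Moreover $|D|=O(\sqrt b)$, and by (1)
$$GU=O\big(G^{1/2}(kb)^{1/4}\big)=O(b^{3/8}k^{1/8})=O(\sqrt b).$$
The relative loss is again $O(\sqrt p)$. Thus $M(m,k)\ge(1-c_2\sqrt p)\binom mk$.

This gives $M(m,k)\ge\frac12\binom mk$ unless $p\ge1/(4c_2^2)$. In that case $G=1$ for large $m$, and $g$ is bounded. By (2) we can choose an absolute constant $h$ with $U\le1/12$. Then $|R|$ is bounded, and (5) gives
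$$M(m,k)\ge\frac12\binom{m-|R|}k\ge2^{-|R|-1}\binom mk .$$
This supplies the constant $c_1$. Q.E.D.

**Proposition 8.** *If $m$ is sufficiently large and $2m/5\le k\le m/2$, then $M(m,k)\ge\frac14\binom mk$.*

*Proof.* Choose $v_1,\dots,v_m\in GF(2)^k$ uniformly and independently. If a $k$-set $S$ indexes a basis and $s\in S$, let $Z(S,s)$ be the set of $i$ for which $v_i$ is outside the span of $\{v_j:j\in S\setminus\{s\}\}$. Let $P$ consist of the bases $S$ with $|Z(S,s)|\le k$ for all $s\in S$.

A given $S$ is a basis with probability $\prod_{j=1}^k(1-2^{-j})>0.28$. Given this, $|Z(S,s)|-1$ is binomial with parameters $m-k$ and $\frac12$, so it is at least $k$ with probability at most $e^{-m/30}$. Hence the vectors can be chosen so that $|P|\ge\frac14\binom mk$.

Let $y\subseteq[m]$. If $|y|\ge k$, fix $k$ of its ones; this cylinder contains at most one point of $P$. If $|y|<k$ and $y$ is a subset of no member of $P$, fix all its ones; this cylinder misses $P$. Otherwise $y\subseteq S\setminus\{s\}$ for some $S\in P$ and $s\in S$. Then $y$ lies in the cylinder of vectors vanishing on $Z(S,s)$, which contains no basis. Now apply Lemma 1. Q.E.D.

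*Proof of Theorem 5.* Bounded values of $m$ are handled by adjusting the constants. For $3\le k\le m^{1/5}$ we have $k^{5/2}m^{1/(k-1)}=O(\sqrt m)$, as one sees by treating $k=3$, $4\le k\le\ln m$ and $k>\ln m$ separately. So Theorem 4 suffices in this range. Propositions 7 and 8 cover the rest. Q.E.D.

*Remark 3.* Guessing and checking the counts in blocks is the standard way to build circuits of depth three for threshold functions; see [5] for this subject. Bits of the form $f_r$ are the universal quantizers of Boufounos [2]. Ellis [4] constructed irredundant families from cylinders passing through many different centres, but those families are not required to cover the cube.

## 5. An Upper Estimate

We return to the notation of Lemma 2, and assume $3\le k\le m/2$.

Fix $C\in\mathbf C$ and $s\in B(C)$. For $r\notin B(C)$ let $C_r$ be the $k$-cylinder of points which agree with $x_C$ on $B(C)\setminus\{s\}$ and differ from it at $r$. We call $r$ *vacant* for $(C,s)$ if $C_r\notin\mathbf C$.

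**Lemma 9.** *The number $\nu$ of coordinates vacant for $(C,s)$ satisfies $k+2\nu\ge km^{1/(k-1)}/15$.*

*Proof.* Since $k^{1/(k-1)}\le\sqrt3$, we have
$$km^{1/(k-1)}\le k\sqrt{3m/k}\le2m.\tag{6}$$
So we may assume $\nu\le m/4$. Let $Y$ be the set of vacant coordinates, and let $I=[m]\setminus(B(C)\cup Y)$. Then $|I|\ge m/4$.

Let $r\in I$. The point $x_{C_r}$ lies neither in $C$ nor in $C_{r'}$ for $r'\in I\setminus\{r\}$. Hence, outside $Y$, it differs from $x_C$ exactly at $r$ and $s$. Let $y_r$ be obtained from $x_{C_r}$ by changing coordinate $r$. All the points $y_r$ agree outside $Y$.

Choose $K_r\in\mathbf C$ containing $y_r$. As $y_r\notin C_r$, we have $x_{C_r}\notin K_r$, and so $r\in B(K_r)$. Thus the set $Q_r$ of conditions which $K_r$ imposes on coordinates in $Y$ has at most $k-1$ elements.

Suppose that $Q_{r'}=Q_r$. Then $y_{r'}\in K_r$. If $r'\notin B(K_r)$, then also $x_{C_{r'}}\in K_r$. This gives $K_r=C_{r'}$, which is impossible since $r'\in B(C_{r'})$. Therefore $r'\in B(K_r)$, and each set of conditions occurs at most $k$ times. It follows that
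$$\frac m4\le k\sum_{j<k}\binom{2\nu}j\le k\binom{2\nu+k-1}{k-1}\le k\Big(\frac{e(2\nu+k)}{k-1}\Big)^{k-1}.$$
Since $(4k)^{1/(k-1)}\le\sqrt{12}$ and $k-1\ge2k/3$, the lemma follows. Q.E.D.

**Theorem 10.** *Let $0<\epsilon<\frac12$. If $m$ is sufficiently large in terms of $\epsilon$, and $3\le k\le(\frac12-\epsilon)m$, then*
$$M(m,k)\le\Big(1-\frac{\epsilon^2}{1200}\,k\,m^{1/(k-1)-1}\Big)\binom mk .$$

*Proof.* Put $p=k/m$, $\eta=km^{1/(k-1)-1}$ and $E=\bigcup E_C$. We shall find a set of appreciable probability outside $E$.

For $s\in B(C)$ and $r\notin B(C)$, let $F(C,s,r)$ be the following event: $s$ is the last element of $B(C)$, $r$ immediately precedes $s$, and among the first $\tau_C$ coordinates $y$ differs from $x_C$ exactly at $r$.

(7) *At most two of the events $F(C,s,r)$ hold simultaneously.*

Suppose that $F(C,s,r)$ and $F(C',s',r')$ hold. If $\tau_C=\tau_{C'}$, then $s=s'$, $r=r'$ and $x_{C'}\in C$, so the triples coincide. If $\tau_{C'}\ge\tau_C+2$, then again $x_{C'}\in C$, although $C'\ne C$. This proves (7).

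Fix a triple, and write $F=F(C,s,r)$ and $Z=[m]\setminus(B(C)\cup\{r\})$. Let $X$ be the set of elements of $Z$ which precede $r$. For a given $X_0\subseteq Z$ with $|X_0|=i$,
$$\Pr(F,\ X=X_0)=\frac{(k-1+i)!\,(m-k-1-i)!}{m!\;2^{k+1+i}}=\frac1{2m}\int_0^{1/2}z^{k-1+i}(1-2z)^{m-k-1-i}\,dz .$$
Let $\beta$ be the probability density on $[0,1]$ proportional to $z^{k-1}(1-z)^{m-k-1}$, and put $q=z/(1-z)$. Then
$$\Pr(F,\ X=X_0)=\frac1{2k(m-k)\binom mk}\int_0^{1/2}q^i(1-q)^{|Z|-i}\beta(z)\,dz .\tag{8}$$

The density $\beta$ has mean $p$ and variance at most $p/m$. By Chebyshev's inequality, the interval $T=[p/4,(1-\epsilon)/2]$ has $\beta$-measure at least
$$1-\frac{16}{9k}-\frac4{\epsilon^2m}\ge\frac13 .$$
For $z\in T$ we have $q\ge p/4$ and $1-q\ge\epsilon$.

Let $\mathbf N$ consist of those $C'\in\mathbf C$ for which

- $r\in B(C')$ and $s\notin B(C')$;
- on $B(C)\cup B(C')$, the point $x_{C'}$ differs from $x_C$ exactly at $r$ and $s$.

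For $C'\in\mathbf N$ put $A_{C'}=B(C')\cap Z$, and let $D_{C'}$ be the set of coordinates in $Z$ at which $x_{C'}$ differs from $x_C$. These two sets are disjoint. If $C''\in\mathbf N$ and $C''\ne C'$, then $x_{C''}\notin C'$, which forces $A_{C'}\cap D_{C''}\ne\varnothing$. So these pairs satisfy the hypothesis of Lemma 3.

(9) *If $F$ and $E_{C'}$ hold, then $C'\in\mathbf N$, $A_{C'}\subseteq X$ and $D_{C'}\cap X=\varnothing$.*

Clearly $C'\ne C$. If $\tau_{C'}\ge\tau_C$, then $x_{C'}\in C$. If $\tau_{C'}\le\tau_C-2$, then $x_C\in C'$. Both are impossible, so $r$ is the last element of $B(C')$. Hence $x_{C'}$ agrees with $x_C$ before $r$, and differs from it at $r$. It also differs at $s$, because $x_{C'}\notin C$. This proves (9).

Now fix $(C,s)$ and $z\in T$. Let $\rho_r$ be the probability in Lemma 3 for the pairs associated with $r$.

If $A_{C'}=\varnothing$, then $C'=C_r$. So Lemma 3(i) gives $\rho_r\ge\epsilon$ for every vacant $r$.

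Next, choose $K\in\mathbf C$ containing the point obtained from $x_C$ by changing coordinate $s$. Let $r\notin B(C)\cup B(K)$. If some $C'\in\mathbf N$ had $D_{C'}=\varnothing$, then $x_{C'}\in K$. This would give $C'=K$, contrary to $r\in B(C')$. So Lemma 3(ii) gives $\rho_r\ge\min\{p/4,\epsilon\}\ge\epsilon p/2$ for at least $m-2k\ge2\epsilon m$ values of $r$.

Together with Lemma 9, these estimates yield
$$\sum_r\rho_r\ge\max\{\epsilon\nu,\epsilon^2k\}\ge\frac{\epsilon^2(k+2\nu)}3\ge\frac{\epsilon^2\eta m}{45}.$$
Integrating over $T$, and using (8) and (9), we get
$$\sum_r\Pr\big(F(C,s,r)\setminus E\big)\ge\frac{\epsilon^2\eta}{270\,k\binom mk}.$$
Sum over $s$ and $C$. By (7), Lemma 2 and Hoeffding's inequality,
$$1\ge\frac{|\mathbf C|}{\binom mk}\Big(1-e^{-2\epsilon^2m}+\frac{\epsilon^2\eta}{540}\Big).$$
Since $\eta\ge1/m$, the last factor is at least $1+\epsilon^2\eta/600$ for large $m$. By (6) we have $\eta\le2$, and the theorem follows. Q.E.D.

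**Corollary 11.** (i) *For $3\le k\le m/2$ we have $c_1\binom mk\le M(m,k)\le2\binom mk$.*

(ii) *Fix $\epsilon>0$, and let $m\to\infty$ with $3\le k=k(m)\le(\frac12-\epsilon)m$. Then $M(m,k)/\binom mk\to1$ iff $k/m\to0$.*

(iii) *For each fixed $k\ge3$, as $m\to\infty$,*
$$\binom mk-M(m,k)=\Theta_k\big(m^{\,k-1+1/(k-1)}\big).$$

*Proof.* Part (i) follows from Lemma 2 and Theorem 5, part (ii) from Theorems 5 and 10, and part (iii) from Theorems 4 and 10. Q.E.D.

*Remark 4.* In particular $M(m,3)=\binom m3-\Theta(m^{5/2})$. Hence the square root in Theorem 5 cannot be replaced by a higher power of $k/m$ for all $k$ at once.

*Problem.* For $\ln m\le k=o(m)$ our estimates place $1-M(m,k)/\binom mk$ between constant multiples of $k/m$ and $\sqrt{k/m}$. What is its true order?

*Problem.* Is $M(m,k)$ within an absolute constant factor of Meshulam's bound also when $k>m/2$?
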